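# A sharp majority threshold for false discovery rate control with misspecified normal mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to control the false discovery rate (FDR) from reduced precision $p$-values is to fit a two-component normal mixture to binned $z$-scores and treat the lower component as the null. We determine how far this approach tolerates misspecification in the one-sided normal location model. The null mean and variance are unknown, and the positive effects have an arbitrary distribution with finite variance. With separate component variances, the published procedure can have a limiting FDR arbitrarily close to one, even for independent, exactly uniform null $p$-values. With a common variance, and with at least half of the hypotheses null, every nondegenerate stationary point of the population likelihood is either exact or overestimates the null proportion, mean, and variance simultaneously. For stationary ergodic data with a positive proportion of alternatives, a tail-area rule then controls the FDR asymptotically at any level up to $1/4$, provided that the precision grows, however slowly. The threshold of one half is sharp: at every smaller null proportion, some three-point effect distribution makes the same rule reject every hypothesis.

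**Keywords:** Binned data; Chebyshev system; empirical null; misspecification; mixture model

# 1 Introduction

In large testing problems, the null distribution is often estimated from the test statistics themselves (Efron, 2004). A convenient empirical-Bayes (EB) implementation converts each $p$-value $P_i$ to $Z_i=\Phi^{-1}(1-P_i)$ and fits

$$f_\theta(z)=w\,\phi(z;\nu_0,s_0^2)+(1-w)\,\phi(z;\nu_1,s_1^2),\qquad \nu_0\le\nu_1, \tag{1}$$

where the first component represents the null (McLachlan et al., 2006). Nguyen et al. (2018) adapted this method to $p$-values stored as short integers, by maximizing a binned marginal likelihood. They established consistency for the maximizers of the expected log-likelihood, and reported from simulations that the method is robust to misspecified tests.

Effect sizes vary between hypotheses, so (1) is usually wrong even when every test is valid. The estimator then approaches a Kullback–Leibler projection (White, 1982), and consistency does not say whether the lower component of that projection is a safe substitute for the null. We answer this question for the one-sided normal location model.

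We first show that the procedure of Nguyen et al. (2018) can have a limiting FDR near one. Replacing its rejection rule by the usual tail-area rule is not enough, as the FDR can still exceed the nominal level by any factor. Our main result concerns the fit with $s_0=s_1$, the common value being estimated. If at least half of the hypotheses are null, then all three null parameters of any inexact, nondegenerate stationary fit err in the conservative direction. We deduce asymptotic FDR control at levels up to $1/4$, under growing precision, and show that one half cannot be lowered.

The closest results on likelihood fits treat the variance as fixed. For a known variance, Lemma A.1 of arXiv:2612.34252 (2026) shows that the means of an inexact stationary mixture are interlaced by the true means. Dwivedi et al. (2018) bound the bias of certain underfitted mixtures, and Serov et al. (2026) study the means that are fitted under a prescribed, incorrect variance. Quadrature and sign-change arguments for moment estimators of mixtures go back to Lindsay (1989) and Lindsay & Roeder (1997), and we borrow from that approach. An estimated variance, however, is inflated by the fit, and the fitted null weight can then err in either direction. Determining the direction requires a new inequality for Gaussian averages of the logistic function (Lemma 3).

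Carpentier et al. (2021) control the FDR in a model that contains ours, for independent data with up to 90% alternatives, using purpose-built quantile estimators. Thus one half is a limit of the mixture method, and not of all methods. Limits on mimicking an oracle under arbitrary contamination appear in Roquain & Verzelen (2022).

Section 2 gives the model and the two counterexamples. Section 3 treats the common variance fit. Section 4 concludes, and the proofs are in the Appendix.

# 2 The Effects of Heterogeneous Alternatives

## 2.1 Model and Binned Estimation

Let $(\lambda_i,Z_i)$, $i\ge1$, be stationary and ergodic, with

$$\lambda_i\sim G,\qquad Z_i\mid\lambda_i\sim N(\lambda_i,\sigma^2). \tag{2}$$

Throughout, $\sigma>0$, and $G$ has finite variance, is supported on $[\mu_0,\infty)$, and has mass $\pi_0\in(0,1)$ at $\mu_0$. Hypothesis $i$ is null if $\lambda_i=\mu_0$. None of these quantities is known. Write $f$ for the density of $Z_i$, $\pi_1=1-\pi_0$, and $\bar\Phi=1-\Phi$. The false discovery proportion (FDP) is the fraction of rejections that are null, taken as zero if there are none. The FDR is its expectation.

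We observe which of the intervals $B_j=(b_{j-1},b_j]$ contains each $Z_i$, where $-\infty=b_0<\dots<b_m=\infty$. These bins are the rounding cells of the storage format, or unions of adjacent cells. With bin counts $n_j$, the log-marginal likelihood and its full precision population version are

$$l_n(\theta)=\sum_j n_j\log\int_{B_j}f_\theta,\qquad \ell(\theta)=\int f\log f_\theta .$$

For $M\ge3$, let $\Theta_M$ consist of the parameters with $w\in[0,1]$, $-M\le\nu_0\le\nu_1\le M$, and $s_0^2,s_1^2\in[1/M,M]$. A maximum marginal likelihood (MML) estimator is any maximizer of $l_n$ on $\Theta_M$.

Call the bins *$h$-fine* if every bin that meets $[-1/h,1/h]$ has length at most $h$. A statement holds *at sufficient precision* if there is an $h>0$, depending on the quantities fixed in the statement, such that it holds whenever the bins are $h$-fine for all large $n$. This covers the rounding of $p$-values to $\gamma$ bits for any large fixed $\gamma$, and for any sequence $\gamma_n\to\infty$.

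## 2.2 The Effect on the EB Rule

The *EB rule* of Nguyen et al. (2018, Sec. 3.3) evaluates $\hat w\phi(z;\hat\nu_0,\hat s_0^2)/f_{\hat\theta}(z)$ at each stored $z$-score. We use limits at infinite scores. The rule rejects the hypotheses whose values are at most $c$, where $c$ is as large as possible subject to the average rejected value being at most the level $\beta$.

**Proposition 1.** *Let $\beta,\epsilon\in(0,1)$ and $M\ge3$. There is a model (2) with independent observations, $\mu_0=0$, $\sigma=1$, $\pi_0>1-\epsilon$, and two non-null effect sizes in $(1,3)$, that has the following property. At sufficient precision, the EB rule with the MML estimator has $\mathrm{FDP}>1-\epsilon$ for all large $n$, almost surely.*

The procedure of Benjamini & Hochberg (1995) is valid for the unrounded $p$-values of this example. The EB rule fails because the fitted alternative has a heavier tail than the data, so that extreme nulls are attributed to it.

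## 2.3 The Effect on the Null Variance

The fitted alternative can be bypassed by using tail areas (cf. Efron, 2010, Ch. 2). Let $N(b)$ be the number of $Z_i$ that exceed $b$. The *tail-area rule* rejects when $Z_i>\hat b$, where $\hat b$ is the smallest $b\in\{b_0,\dots,b_{m-1}\}$ with

$$n\,\hat w\,\bar\Phi\big((b-\hat\nu_0)/\hat s_0\big)\le\beta N(b). \tag{3}$$

If there is no such $b$, nothing is rejected. With separate variances, this rule also fails.

**Proposition 2.** *Let $\pi_0\in(0,1)$, $M\ge3$, and $C>0$. There are a level $\beta\le1/4$ and a model (2) with independent observations, null proportion $\pi_0$, $\mu_0=0$, $\sigma=1$, and two non-null effect sizes arbitrarily close to $2$, that have the following property. Every maximizer of $\ell$ on $\Theta_M$ has $s_0<1$. At sufficient precision, rule (3) with the MML estimator has $\mathrm{FDP}>C\beta$ for all large $n$, almost surely.*

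For $\pi_0=0.8$, this is an arbitrarily small perturbation of the ideal Scenario S1 of Nguyen et al. (2018).

# 3 Estimation with a Common Variance

## 3.1 Conservatism of the Estimator

We now impose $s_0=s_1=s$, and take all maximizers and derivatives within this four-parameter model. Call $\theta$ *regular* if $0<w<1$, $\nu_0<\nu_1$, and $s>0$. The main result is as follows.

**Proposition 3.** *Under model (2), let $\theta$ be a regular stationary point of $\ell$. If $G$ has two support points, then $f_\theta=f$. Otherwise $s>\sigma$, and if either $\pi_0\ge1/2$ or $w\ge1/2$, then also*

$$w>\pi_0\qquad\text{and}\qquad\nu_0>\mu_0 .$$

*Remark* 1. The result needs no separation between null and non-null effects. It also covers local maxima and saddle points, which matters because the EM algorithm need not find a global maximum.

*Remark* 2. A shifted and widened empirical null is often read as evidence of faulty tests. In the setting of Proposition 3, both features arise under a perfectly valid null, as soon as the non-null effects are not all equal.

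## 3.2 FDR Control

**Proposition 4.** *Assume model (2) and $0<\beta\le1/4$. Apply rule (3) with a common variance estimator $\hat\theta_n$, under either of the following conditions.*

*(a) We have $\pi_0\ge1/2$, and $\hat\theta_n$ is the MML estimator, with $M$ fixed and large enough, depending on $G$ and $\sigma$.*

*(b) The $\hat\theta_n$ are roots of $\nabla l_n=0$ that lie in a fixed compact set of regular parameters. Either $\pi_0\ge1/2$, or $w\ge1/2$ throughout that set.*

*If $G$ has at least three support points, then at sufficient precision, $\mathrm{FDP}\le\beta$ for all large $n$, almost surely. If $G$ has two support points and the bins are $h_n$-fine with $h_n\to0$, then $\mathrm{FDP}\to\beta$ almost surely. In both cases, $\limsup_n\mathrm{FDR}\le\beta$.*

The rule therefore uses its whole error allowance when the model is correct. Note that the second alternative in (b) can be checked from the fit.

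## 3.3 Sharpness of the Majority Condition

**Proposition 5.** *Let $0<w^*<\pi_0<1/2$, $\epsilon>0$, and $M\ge3$. There is a three-point $G$ with mass $\pi_0$ at $\mu_0=0$ such that, for $\sigma=1$, every common variance maximizer of $\ell$ on $\Theta_M$ is a regular stationary point with $|w-w^*|<\epsilon$. At sufficient precision and any level $\beta\ge w^*+\epsilon$, rule (3) with the common variance MML estimator rejects every hypothesis for all large $n$, almost surely. Its FDR thus tends to $\pi_0$.*

Neither occurrence of $1/2$ in Proposition 3 can therefore be lowered. At the level $0.05$, for example, the limiting FDR is at most $0.05$ for every $G$ with $\pi_0=0.5$, yet it equals $0.49$ for some $G$ with $\pi_0=0.49$.

# 4 Conclusions

In the one-sided normal location model, a two-component fit with separate variances offers no FDR guarantee under heterogeneous effects, with either rejection rule. A common variance and the tail-area rule give an asymptotic guarantee for every effect distribution with finite variance when $1/2\le\pi_0<1$ and $\beta\le1/4$. That guarantee fails for every $\pi_0\in(\beta,1/2)$.

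The limits are pointwise in $G$. We give no bounds on the required sample size or number of bits, and the sample sizes needed in the counterexamples may be very large. The global null and two-sided effects are not covered.

# Appendix

## Preliminaries

Let $\xi$ be standard normal, with density $\phi$, and write $P_vu(x)=\mathbb E\,u(x+\sqrt v\,\xi)$. Zeros are counted with multiplicity. We use two classical facts (Pólya & Szegő, 1976, Part V; Karlin, 1968, Ch. 5).

**(Z1)** A nonzero function $\sum_jp_j(y)e^{a_jy}$, with polynomials $p_j$ and distinct real $a_j$, has at most $\sum_j(\deg p_j+1)-1$ real zeros.

**(Z2)** If $v>0$ and $u\not\equiv0$ is continuous with polynomial growth, then the number of real zeros of $P_vu$ is at most the number of sign changes of $u$.

The next two lemmas apply with either separate or common variances.

**Lemma 1.** *At sufficient precision, the MML estimator eventually lies in any prescribed neighborhood of the set of maximizers of $\ell$ on $\Theta_M$, almost surely. The same holds for roots of $\nabla l_n$ in a compact regular set, and the stationary points of $\ell$ in that set.*

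*Proof.* Given that $\xi$ lies in an interval at distance $d$ from zero, $|\xi|$ is stochastically at most $d$ plus a half-normal variable. Hence $\mathbb E_\theta(Z^2\mid Z\in B)\le C(1+z^2)$ for every interval $B$, every $z\in B$, and bounded means and log-variances.

The gradient of $\log\int_Bf_\theta$ is the conditional mean of $\nabla\log f_\theta$ given $B$. It is therefore bounded by $C(1+z^2)$ on compact regular sets. The same bound holds for a single normal component. Integrating it along a parameter path, and then mixing, bounds $|\log(\int_Bf_\theta/\int_B\phi)|$ by $C(1+z^2)$ on $\Theta_M$.

As $h\to0$, these binned functions converge to $\nabla\log f_\theta(z)$ and $\log(f_\theta/\phi)(z)$, uniformly in $\theta$ and in bounded $z$. Now truncate in $z$ and apply the uniform ergodic theorem. The limiting uniform errors in approximating $\nabla\ell$ by $n^{-1}\nabla l_n$, and $\ell$ by $n^{-1}l_n$ plus a term free of $\theta$, tend to zero with $h$. Compactness gives both claims. ∎

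**Lemma 2.** *Let $\theta$ maximize $\ell$ on $\Theta_M$, let $\theta'$ be any competitor, and put $\chi^2=\int(f-f_{\theta'})^2/f_{\theta'}$. The first six cumulants of $f$ and $f_\theta$ differ by at most $C\chi$, where $C$ depends only on $M$ and a bound on the twelfth moment of $f$.*

*Proof.* We have $\int(\sqrt f-\sqrt{f_\theta})^2\le \mathrm{KL}(f,f_\theta)\le\mathrm{KL}(f,f_{\theta'})\le\chi^2$. The Cauchy–Schwarz inequality gives the claim for moments, and cumulants are polynomials in moments. ∎

## Proof of Proposition 1

Let the non-null effects be $2\pm\delta$, with equal probabilities. The alternative density differs from $\phi(z;2,1+\delta^2)$ by $O(\delta^4e^{-0.45z^2})$. So Lemma 2 applies with $\chi=O(\pi_1\delta^4)$. Define $H_j$ by $e^{at+bt^2/2}=\sum_jH_j(a,b)t^j/j!$. The cumulants of any maximizer then satisfy

$$\kappa_j=\pi_1\{H_j(2,\delta^2)+O(\delta^4+\pi_1)\},\qquad3\le j\le6. \tag{4}$$

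Let $p\le1/2$ be the smaller fitted weight and $q=1-p$. Let $a$ and $b$ be the mean and variance of that component, minus those of the other. For $j\ge3$, $\kappa_j$ is the $j$th derivative at zero of $\log(q+pe^{at+bt^2/2})$. Thus $\kappa_j=pq\,Q_j(p,a,b)$, where the polynomial $Q_j$ is homogeneous of degree $j$ when $a$ and $b$ have degrees one and two, and $Q_j(0,a,b)=H_j(a,b)$. In particular,

$$Q_3=(q-p)a^3+3ab,\qquad Q_4=(1-6pq)a^4+6(q-p)a^2b+3b^2.$$

If $Q_3=0$ and $a\neq0$, then $Q_4=-\frac23(1-pq)a^4$. If $a=0$, then $Q_4=3b^2$. So the two vanish together only at $a=b=0$ (cf. Ho & Nguyen, 2016).

Put $r=\max(|a|,|b|^{1/2})$, which is bounded. Compactness gives $pr^4=O(|\kappa_3|+|\kappa_4|)=O(\pi_1)$. For small $\delta$ and $\pi_1$, it follows that $\pi_1\le\kappa_5=O(pr^5)=O(\pi_1r)$. Hence $r$ is bounded below, and $p$ has exact order $\pi_1$.

The recursion $H_{j+1}=aH_j+jbH_{j-1}$ now yields

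$$\kappa_5=a\kappa_4+4b\kappa_3+O(\pi_1^2),\qquad\kappa_6=a\kappa_5+5b\kappa_4+O(\pi_1^2).$$

After division by $\pi_1$, this linear system in $(a,b)$ has determinant close to $256$. By (4), its solution is $(a,b)=(2,\delta^2)+O(\delta^4+\pi_1)$.

Fix a small $\delta$. For all small $\pi_1$, the lighter component is the fitted alternative, and $s_1^2-s_0^2>\delta^2/2$. By Lemma 1, the estimated log-odds of the alternative eventually exceed $\log\pi_1+cz^2-C$, where $c,C>0$ do not depend on $\pi_1$.

These log-odds are a convex quadratic, and rounding is monotone. The rejection region in terms of $Z_i$ is thus the complement of an interval. The EB rule rejects every value that is at most $\beta$, so at sufficient precision the region contains $(t,\infty)$, for some $t=O(\sqrt{\log(1/\pi_1)})$. By the monotone likelihood ratio, the ratio of non-null to null probability on any such region is at most

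$$\frac{\pi_1\bar\Phi(t-3)}{\pi_0\bar\Phi(t)}=\pi_1e^{O(t)},$$

which tends to zero with $\pi_1$. Fix a small $\pi_1$ and apply the Glivenko–Cantelli theorem. ∎

## Proof of Proposition 2

Let the non-null effect be $2+\delta X$, where $X$ takes two values and has mean zero, variance one, and third moment $\kappa\ne0$. Let $\theta_\delta$ have $w=\pi_0$ and components $N(0,1)$ and $N(2,1+\delta^2)$. Then $f=f_{\theta_\delta}+\kappa\delta^3g+O(\delta^4)$ in every polynomially weighted $L^1$ norm, where $g(z)=-\pi_1\phi'''(z-2)/6$.

As $\delta\to0$, all maximizers $\theta$ tend to $\theta_0$, by identifiability. Expanding the score equation gives

$$\theta=\theta_\delta+\kappa\delta^3d+o(\delta^3),$$

where $d^\top\nabla f_{\theta_0}$ is the projection of $g$ on the span of the five partial derivatives, in $L^2(1/f_{\theta_0})$.

The residual has the form $p_0(z)\phi(z)+p_1(z)\phi(z-2)$, with $\deg p_0\le2$ and $\deg p_1=3$. It integrates to zero, so it is also orthogonal to $f_{\theta_0}$. It is therefore orthogonal to all six functions $z^j\phi(z)$ and $z^j\phi(z-2)$, $j\le2$. These form a Chebyshev system, so the residual changes sign at least six times. By (Z1), this forces $\deg p_0=2$, which means that the $s_0^2$ coordinate of $d$ is nonzero.

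Choose the sign of $\kappa$, and then a small $\delta$, so that every maximizer has $s_0<1$. By Lemma 1, eventually $\hat s_0\le s'$ for some $s'<1$. Let $\bar F$ be the survival function of $f$, and set $\beta=2\bar\Phi((t-1-M)/s')/\bar F(t)$ for a large $t$. At sufficient precision, a cutoff in $[t-1,t]$ eventually satisfies (3). Since $\bar\Phi/\bar F$ decreases, $\liminf\mathrm{FDP}\ge\pi_0\bar\Phi(t)/\bar F(t)$. The ratio of this bound to $\beta$ diverges as $t\to\infty$. ∎

## An Inequality for Gaussian Averages

Let $T=\tanh$ and $\tau=(1-T)/2$. For $v\ge0$, define

$$K=P_v\,\mathrm{sech},\qquad\eta=-K'/K,\qquad\psi(x)=x-v\eta(x),\qquad S(x)=P_v\tau(v+x).$$

For $v>0$, let $Y_x$ have density $\mathrm{sech}(y)\phi(y;x,v)/K(x)$. Then $\eta(x)=\mathbb E\,T(Y_x)$ and $\psi(x)=\mathbb EY_x$. Both functions are odd and have positive derivatives, so $0<\psi'\le1$. The identity

$$\tau(y)\phi(y;v+x,v)=\tfrac12e^{-x-v/2}\,\mathrm{sech}(y)\phi(y;x,v)$$

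gives

$$S(x)=\tfrac12e^{-x-v/2}K(x),\qquad P_v[\tau(1-\tau)](v+x)=\tfrac12S(x)\{1+\eta(x)\}. \tag{5}$$

**Lemma 3.** *If $v>0$ and $\alpha_0>|\alpha_1|$, then*

$$\int_{\alpha_1}^{\alpha_0}\eta\;>\;\{S(\alpha_1)-S(\alpha_0)\}\{\psi(\alpha_0)+\psi(\alpha_1)\}.$$

*Proof.* Put $W(x)=S(-x)-S(x)=e^{-v/2}K(x)\sinh x$, which is odd and increasing.

*(i) The function $\psi'$ increases on $(0,\infty)$.* For $a>0$ and any $b$,

$$K(x)\{\eta(x)-ax-b\}=P_v\big[\mathrm{sech}(y)\{(1-av)T(y)-ay-b\}\big](x).$$

The expression in braces on the right has at most three zeros. By (Z2), so does $\eta(x)-ax-b$. Apply this to the tangent at any zero of $\eta''$. The contact there has order exactly three, and there is no other intersection. As $\eta$ is bounded and the tangent increases, $\eta'''<0$ at that point. Every zero of $\eta''$ is thus a downcrossing, so the origin is the only one. Hence $\psi''=-v\eta''>0$ on $(0,\infty)$.

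*(ii) The ratio $\eta/T$ increases on $(0,\infty)$.* Let $R(x)=S(-x)+S(x)=e^{-v/2}K(x)\cosh x$, so that $\eta/T=1-R'/W$. With $A(y)=\tau(v-y)$ and $B(y)=\tau(v+y)$,

$$W=P_v(A-B),\qquad R'=P_v[2(A-B)(1-A-B)].$$

Here $A-B$ is odd and positive for $y>0$, while $1-A-B$ is even and decreases in $|y|$. So $R'(x)/W(x)$ is the mean of a decreasing function under the density on $(0,\infty)$ that is proportional to $(A-B)e^{-y^2/2v}\sinh(xy/v)$. These densities have an increasing likelihood ratio in $x$, which proves (ii).

*(iii) We have $\eta\ge W\psi'$ on $(0,\infty)$.* Regard $L=\log\{\eta/(W\psi')\}$ as a function of $(x,v)$. It is even and smooth in $x$, including at the origin, and it vanishes at $v=0$. By dominated convergence, $e^xK^{(j)}(x)\to2(-1)^je^{v/2}$ as $x\to\infty$. Hence $L\to0$ as $|x|\to\infty$, uniformly for bounded $v$.

Let $\mathcal L=\partial_v-\frac12\partial_x^2+\eta\,\partial_x$. The heat equation for $K$ gives $\mathcal L\eta=0$ and $\mathcal L\psi'=-\eta'\psi'$. Put $k=\psi''/\psi'$ and $g=(\log(\eta/W))'=\eta'/\eta+\eta-\coth x$, so that $L'=g-k$. For $x>0$,

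$$\mathcal L\log\eta=\tfrac12(\eta'/\eta)^2,\qquad\mathcal L\log\psi'=\tfrac12k^2-\eta',$$

$$\mathcal L\log W=\tfrac12\coth^2x-1+\eta\coth x-\tfrac12\eta^2.$$

Combining these identities and using (ii),

$$\mathcal LL-\tfrac12(g+k)L'=\coth x\;(\log(\eta/T))'\ge0.$$

By symmetry and continuity, the left side is nonnegative for all $x$. If $L+\epsilon v$ took a negative value on a strip $\mathbb R\times[0,v_1]$, with $\epsilon>0$, it would attain a negative minimum with $v>0$. There $L'=0$, $L''\ge0$, and $\partial_vL\le-\epsilon$, a contradiction. Thus $L\ge0$.

*(iv) Averaging.* Put $p=(\alpha_0+\alpha_1)/2>0$, $q=(\alpha_0-\alpha_1)/2>0$, and $\Psi=\psi(\alpha_0)+\psi(\alpha_1)$. By (i), the average of $\psi'$ over $[|\alpha_1|,\alpha_0]$ is at least its average over $[-\alpha_1,\alpha_0]$, which is $\Psi/2p$. Now use (iii), Chebyshev's integral inequality, and the oddness of $\eta$ and $W$:

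$$\int_{\alpha_1}^{\alpha_0}\eta\ge\int_{|\alpha_1|}^{\alpha_0}W\psi'\ge\frac{\Psi}{2p}\int_{q-p}^{q+p}W=\frac{\Psi}{2p}\int_{-p}^p\{S(r-q)-S(r+q)\}\,\mathrm dr.$$

The last integrand is the mass of $[v+r-q,v+r+q]$ under the even, strictly unimodal density $P_v(\mathrm{sech}^2)/2$. For $|r|<p$, it exceeds its value at $r=p$, which is $S(\alpha_1)-S(\alpha_0)$. ∎

## Proof of Proposition 3

**Step 1: normalization and the variance.** Write $w_0=w$ and $w_1=1-w$. Make an increasing affine change of variable, to $y$, so that the fitted posterior probability of the null is $\tau(y)$. In these units, let $V$ and $v$ be the fitted and true variances. Then

$$\nu_0=-c-V,\qquad\nu_1=-c+V,\qquad\log(w_0/w_1)=2c, \tag{6}$$

for some $c$. Let $H=w_0\delta_{\nu_0}+w_1\delta_{\nu_1}$ and $\mathcal U=\mathrm{span}\{1,y,T,yT\}$. The four scores and the constants span $\mathcal U^+=\mathcal U+\mathrm{span}\{y^2\}$. Stationarity therefore says that

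$$\int P_vu\,\mathrm dG=\int P_Vu\,\mathrm dH\qquad(u\in\mathcal U^+). \tag{7}$$

By (Z1) and (Z2), a nonzero member of $P_t\mathcal U$ has at most three zeros, for any $t\ge0$. Hermite interpolation with four conditions is thus uniquely solvable in this space.

Given $t>0$ and two points, choose $u\in y^2+\mathcal U$ so that $P_tu$ has a double zero at each. The function $u$ has at most five zeros and is positive at both ends, so it has at most four sign changes. Hence $P_tu$ is positive away from the two points.

If $V\le v$, use this function with $t=V$ and the points $\nu_0,\nu_1$. By (7), $G*N(0,v-V)$ is supported on these points. So $v=V$, and taking $u=T$ gives $G=H$. If $V>v$ and $G$ has two support points, the same argument with $t=v$ confines $H*N(0,V-v)$ to two points, which is impossible. It remains to treat the case where $V>v$ and $G$ has at least three support points.

**Step 2: reduction to two points.** For any $c$ and $0<v\le V$, there is a unique $Q=\rho_0\delta_{x_0}+\rho_1\delta_{x_1}$, with positive weights and $x_0<x_1$, such that

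$$\int P_vu\,\mathrm dQ=\int P_Vu\,\mathrm dH\qquad(u\in\mathcal U). \tag{8}$$

For $v=V$, take $Q=H$. For $v<V$, the measure $H*N(0,V-v)$ has full support. Its moment vector is therefore interior to the moment cone of $P_v\mathcal U$, and hence to the moment cone over some compact interval. For a Chebyshev system of $2k$ functions on a compact interval, every interior moment vector is represented by $k$ interior atoms (Karlin & Studden, 1966, Ch. II). This gives existence. The bound of three zeros gives uniqueness and a nonsingular Jacobian, so $Q$ depends smoothly on $(c,V,v)$. Taking $u=1$ gives $\rho_0+\rho_1=1$.

We claim that

$$\mu_0<x_0,\qquad\pi_0<\rho_0. \tag{9}$$

Take a nonzero member of $P_v\mathcal U$ with a simple zero at $x_0$ and a double zero at $x_1$. It has no other zeros, and its $G$-integral vanishes by (7) and (8). As $G$ has a third support point, $G$ has mass below $x_0$.

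Next, take a nonzero $U\in P_v\,\mathrm{span}\{1,\tau,y(1-\tau)\}$ with a double zero at $x_1$. Nonzero members of this space have at most two zeros, so we may assume that $U\ge0$ and $U(x_0)=1$. The coefficient of $y(1-\tau)$ is nonzero, because $P_v\tau$ is strictly monotone. Hence $U(x)\to\infty$ as $x\to\infty$. The zeros of $U-1$ are then $x_0$ and one point beyond $x_1$, both simple, so $U>1$ to the left of $x_0$. Therefore $\rho_0=\int U\,\mathrm dG>\pi_0$, which proves (9).

The next three steps concern only the solution of (8). Write $x_0=-v-\alpha_0$, $x_1=v+\alpha_1$, $D=x_1-x_0$, $\Psi=\psi(\alpha_0)+\psi(\alpha_1)$, and $e_j=\rho_jS(\alpha_j)$. Let $Y\sim Q*N(0,v)$ and $I=\mathbb E[\tau(1-\tau)](Y)$. By (8), $\mathbb E\tau(Y)=w_0$ and $\mathbb EY\tau(Y)=w_0\nu_0$, and likewise for $1-\tau$. Equation (5) and Gaussian integration by parts give

$$w_0=\rho_0-e_0+e_1,\qquad2I=e_0\{1+\eta(\alpha_0)\}+e_1\{1+\eta(\alpha_1)\},$$

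$$w_0(\nu_0-x_0)=De_1-2vI,\qquad w_1(x_1-\nu_1)=De_0-2vI. \tag{10}$$

**Step 3: if $c>0$ and $v<V$, then $\rho_0<w_0$.** Suppose that $\rho_0=w_0$. Then $e_0=e_1$, and (10) becomes

$$\nu_0=x_0+S(\alpha_0)\Psi,\qquad\nu_1=x_1-S(\alpha_1)\Psi.$$

Subtracting,

$$0<2(V-v)=\alpha_0+\alpha_1-\{S(\alpha_0)+S(\alpha_1)\}\Psi.$$

Here $S(\alpha_0)+S(\alpha_1)=1-P_v\tau(x_0)+P_v\tau(x_1)<1$, and $\Psi$ equals $\alpha_0+\alpha_1$ times a number in $(0,1]$. So $\alpha_0+\alpha_1>0$. Also $S(\alpha_1)/S(\alpha_0)=e^{2c}>1$, and hence $\alpha_0>|\alpha_1|$. We now compute $2c$ in two ways, from (5) and from $2c=-(\nu_0+\nu_1)$:

$$\alpha_0-\alpha_1+\int_{\alpha_1}^{\alpha_0}\eta=2c=\alpha_0-\alpha_1+\{S(\alpha_1)-S(\alpha_0)\}\Psi.$$

This contradicts Lemma 3. Thus $w_0-\rho_0$ has constant sign on the connected set $\{c>0,\ 0<v<V\}$.

To find the sign, take $v=1$, $\alpha_0=t+1$, and $\alpha_1=t-1$. For $\rho_0\in[0.5,0.95]$, define $w_j$ and $\nu_j$ by (10). As $t\to\infty$, we have $w_j-\rho_j\to0$ and $\nu_j-x_j\to0$ uniformly. For large $t$, the intermediate value theorem supplies a $\rho_0$ with $\log(w_0/w_1)=-(\nu_0+\nu_1)$, and $\rho_0/\rho_1\to e^2$. Then (6) and (8) hold, with $c>0$ and $V>1$. As $S(t-1)/S(t+1)\to e^4$, we obtain $e_1/e_0\to e^2$. So $w_0>\rho_0$.

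**Step 4: if $c>0$, then $\rho_0>1/2$.** We first construct a test function. Let $v\ge0$, $x_0=a-d$, and $x_1=a+d$, with $a<0<d$. For $u=k_1y+k_2T+k_3yT$, put $U=P_vu$ and $E(x)=U(a+x)+U(a-x)$. Then $E=P_v\tilde u$, where

$$\tilde u(x)=2k_1a+\frac{2(k_2+k_3a)\sinh2a+2k_3x\sinh2x}{\cosh2x+\cosh2a}.$$

Impose $U'(x_0)=U'(x_1)=0$, so that $E'(d)=0$. If $k_3=0$, then (Z2), or direct inspection when $v=0$, forces $k_2=0$, and then $k_1=0$. There is thus a unique solution with $k_3=1$, which is continuous in $(v,a,d)$. It has two properties.

First, $E''(d)>0$ when $v>0$. Indeed, for $x>0$, $x\sinh2x$ is a strictly convex function of $\cosh2x$, with derivative $\frac12+x\coth2x$. Taking the perspective of this function shows that $\tilde u$ is strictly convex in $1/(\cosh2x+\cosh2a)$. So $\tilde u'$ changes sign at most once on $(0,\infty)$, and only from negative to positive. By (Z2), that change occurs, and $0$ and $\pm d$ are the only zeros of $E'$ and are simple. As $\tilde u'$ is positive near $+\infty$, so is $E'$. This gives $E''(d)>0$.

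Second, $U(x_0)>U(x_1)$. Equality would give $U-U(x_0)$ four zeros, so by connectedness it is enough to check the case $v=0$ and $x_1=0$. There

$$u'(y)=T(y)^2\{\coth y+y/\sinh^2y-k_2\}.$$

The expression in braces decreases on $(-\infty,0)$ and vanishes at $x_0$. Hence $u'<0$ on $(x_0,0)$, as required.

Now fix $c>0$ and $V$, and let $v$ vary. We have $\rho_0=w_0>1/2$ at $v=V$. If the claim fails, there is a largest $v\in(0,V)$ with $\rho_0=1/2$, and $\mathrm d\rho_0/\mathrm dv\ge0$ there. At that point, $(x_0+x_1)/2=w_0\nu_0+w_1\nu_1<0$, so the test function is available. Hold $u$ fixed and differentiate (8) in $v$:

$$\frac{\mathrm d\rho_0}{\mathrm dv}\{U(x_0)-U(x_1)\}+\frac14E''(d)=0.$$

The left side is positive, a contradiction.

**Step 5: if $\rho_0\le w_0$ and $v<V$, then $x_0<\nu_0$.** Here $e_0\le e_1$. If $\alpha_0+\alpha_1>0$, then (10) gives $w_0(\nu_0-x_0)\ge e_1\Psi>0$.

Otherwise, put $a_j=\{1+\eta(\alpha_j)\}/2$ and $F=S(\alpha_1)=P_v\tau(x_1)$, and note that $F<w_0$. We have $a_0\le1-a_1$, as $\eta$ is odd and increasing. By (5) and Jensen's inequality, $a_1\le1-F$. Therefore

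$$I=e_0a_0+e_1a_1\le e_1-(e_1-e_0)(1-a_1)\le e_1-(e_1-e_0)F=Fw_1.$$

If $\nu_0\le x_0$, then $D\rho_1F\le2vI$ by (10), and so $D\rho_1\le2vw_1$. Since $\mathbb EY=x_0+D\rho_1$,

$$2Vw_0w_1=w_0(\mathbb EY-\nu_0)=D\rho_1(w_0-F)+2vI\le2vw_0w_1,$$

which contradicts $v<V$.

**Step 6: conclusion.** By reflection and uniqueness, $\rho_0=1/2$ when $w_0=1/2$. By reflection and Step 4, $\rho_0<1/2$ when $w_0<1/2$. Hence $\pi_0\ge1/2$ implies $w_0\ge1/2$, by (9). When $w_0\ge1/2$, Steps 3 and 5 and (9) give $\pi_0<\rho_0\le w_0$ and $\mu_0<x_0<\nu_0$. ∎

## Proof of Proposition 4

For (a), we first show that the unrestricted common variance maximizers of $\ell$ form a nonempty compact regular set. This is clear if $G$ has two support points. Otherwise, let $X=(\lambda_1-\mu_0)/\mathbb E(\lambda_1-\mu_0)$. The identity $(x-1)^3=3x-5+(x-2)^2(x+1)$ gives

$$\mathbb E(X-1)^3>4\pi_0-2\ge0.$$

The standardized score $\tilde Z$ thus has a positive, possibly infinite, third moment, and $\mathbb E\exp(t\tilde Z-t^2/2)>1$ for small $t>0$. Adding a light component at $t$ therefore improves strictly on the best single normal fit.

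Consider a sequence that leaves every compact regular set. If $s\to0$ or $s\to\infty$, then $\ell\to-\infty$, because $f$ is bounded and

$$\log f_\theta(z)\le-\log s-\min_j(z-\nu_j)^2/2s^2.$$

Otherwise, along a subsequence, $f_\theta$ converges boundedly to a normal density times a constant in $[0,1]$. By Fatou's lemma, such a sequence cannot improve on the best single normal. This proves the assertion. For large $M$, the maximizers on $\Theta_M$ are therefore regular stationary points.

Suppose that $G$ has at least three support points. Under either (a) or (b), Proposition 3 and Lemma 1 give constants $w'>\pi_0$ and $\sigma'>\sigma$ such that eventually

$$\hat w\ge\max(w',1/2),\qquad\hat\nu_0\ge\mu_0,\qquad\hat s\ge\sigma'.$$

No $b<\mu_0$ satisfies (3), since the left side then exceeds $n/4$. Let $N_0(b)$ count the null scores above $b$. By (3),

$$\mathrm{FDP}\le\beta\sup_{b\ge\mu_0}\frac{N_0(b)}{n\,w'\,\bar\Phi((b-\mu_0)/\sigma')}.$$

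For $b\ge t$, the ratio is at most

$$\frac1{nw'}\sum_{i\le n:\ \lambda_i=\mu_0}\frac{\mathbb I(Z_i>t)}{\bar\Phi((Z_i-\mu_0)/\sigma')}.$$

The summands are integrable, because $\sigma'>\sigma$. By the ergodic theorem, this bound has a limit below one when $t$ is large. On $[\mu_0,t]$, the ratio converges uniformly to a function that is at most $\pi_0/w'<1$. Hence $\mathrm{FDP}\le\beta$ eventually.

If $G$ has two support points, then Proposition 3 and Lemma 1 show that $\hat\theta_n$ is consistent. In particular, $\pi_0\ge1/2>\beta$. The null share of $(b,\infty)$ decreases continuously and strictly from $\pi_0$ to zero. Its estimate in (3) converges uniformly on each $[-\infty,t]$. Thus $\hat b$ tends to the point where that share equals $\beta$, and $\mathrm{FDP}\to\beta$.

In both cases, the bound on the FDR follows from Fatou's lemma. ∎

## Proof of Proposition 5

A common variance mixture with gap $\Delta=\nu_1-\nu_0$ and $p=w(1-w)$ has cumulants $\kappa_3=p(2w-1)\Delta^3$ and $\kappa_4=p(1-6p)\Delta^4$. When $\kappa_3\neq0$,

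$$\frac{\kappa_4^3}{\kappa_3^4}=J(p)=\frac{(1-6p)^3}{p(1-4p)^2},\qquad J'(p)=-\frac{(1-6p)^2}{p^2(1-4p)^3}.$$

So $J$ decreases strictly from $\infty$ to $-\infty$ on $(0,1/4)$. If $\kappa_3<0$, the ratio therefore determines $w<1/2$ continuously.

Let $X$ take the values $0$, $1$, and $L$, with probabilities $\pi_0$, $\pi_1-t/L^3$, and $t/L^3$. Uniformly for $t\in[0,1]$,

$$\kappa_3(X)=t-\pi_0\pi_1(\pi_1-\pi_0)+O(1/L),\qquad\kappa_4(X)=tL+O(1).$$

Fix a large $L$, and increase $t$ from zero to the first zero of $\kappa_3(X)$, at which $\kappa_4(X)>0$. The ratio $\kappa_4^3/\kappa_3^4$ runs continuously from $J(\pi_0\pi_1)$ to $\infty$. Choose $t$ so that it equals $J(w^*(1-w^*))$. There is then a two-point variable $X'$, with lower weight $w^*$, that has the same first, third, and fourth cumulants as $X$.

Let $G$ be the law of $\delta X$. Let $f_{\theta'}$ be the density of $\delta X'$ plus independent normal noise of variance $1+\delta^2(\mathrm{var}X-\mathrm{var}X')$. The expansions of $f$ and $f_{\theta'}$ in $\delta$ agree through order four, with remainders $O(\delta^5e^{-0.45z^2})$. Also, $f_{\theta'}$ is at least a constant times $e^{-0.55z^2}$. So $\chi=O(\delta^5)$, and by Lemma 2 every maximizer has

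$$\kappa_3=\delta^3\kappa_3(X)+O(\delta^5),\qquad\kappa_4=\delta^4\kappa_4(X)+O(\delta^5).$$

As $\delta\to0$, it follows that $w\to w^*$ and $0<\Delta\to0$. The first two cumulants then give $\nu_j\to0$ and $s\to1$. For small $\delta$, every maximizer is thus regular and interior, with $|w-w^*|<\epsilon$. By Lemma 1, eventually $\hat w<\beta$, and (3) holds at $b=-\infty$. ∎
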